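# Online Allocation with Hidden but Distinguishable Demand Regimes: Near-Optimal Control from Polylogarithmically Many Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many historical traces are needed to allocate resources over $T$ periods almost as well as the best online policy that knows the arrival process. Requests of finitely many types are driven by a hidden Markov chain. Its transition and arrival probabilities may change arbitrarily in every period, and it need not mix. If the requests statistically distinguish the hidden states (observability), we prove that $\widetilde O(\epsilon^{-2}\log^2T)$ traces give a loss of $\epsilon$ per period. The omitted factors depend on the numbers of hidden states and request types, on the observability parameters, and on the largest effect of one decision. They do not depend on the stock levels. The result covers packing, matching, reusable resources with deterministic durations, and non-concave Lipschitz objectives. Without a lower bound on observability, order $T$ traces can be necessary, even with two hidden states.

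The main tool is a dynamic program that uses forecasts at every dyadic lag. For these problems and an arbitrary arrival process, it turns forecasts with total-variation error $\epsilon$ into a policy with loss $O(\epsilon T\log T)$. The usual one-step analysis gives $O(\epsilon T^2)$.

## 1. Introduction

A controller that allocates resources to a stream of requests rarely knows the law of that stream. What it has are traces, that is, recordings of a few earlier episodes. Banerjee, Gurvich and Vera (2020) asked how many traces good decisions require. For packing, matching and related problems they showed that one trace gives constant regret, provided that two independent traces have nearly the same cumulative demand.

That proviso excludes persistent uncertainty. A season may be strong or weak, and stay so. The controller must infer the regime from the requests, whose pattern also changes with the calendar. The same authors observe that one trace can be useless when a coin selects the regime (their Example 4.4), and their bounds for hidden Markov chains grow with the mixing time. They treat reusable resources only by simulation. For these settings one can turn to general reinforcement learning, but its guarantees for time-varying models require a number of traces polynomial in the horizon $T$.

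We show that polylogarithmically many traces suffice when the hidden chain is observable. No mixing, stationarity or lower bound on arrival probabilities is needed, and reusable resources are included. The benchmark is the optimal online policy, and the guarantee is a small loss per period. Our lower bounds show that constant regret from few traces is impossible in this generality.

The difficulty is that the process has order $T$ parameters. A few traces do not determine the law of a whole episode, and errors in one-step models can compound. A few traces do reveal how one short window of requests predicts another window at any given lag. These forecasts are generally inconsistent with one another, so they do not define a Markov model in which to plan.

Our algorithm plans with them directly. It runs backward induction on the two halves of a time interval, then corrects the result using the forecast that spans the whole interval. The analysis rests on a feature of allocation problems: in $\ell$ periods, decisions can move the system only a distance of order $\ell$. An error $\epsilon$ in a forecast over $\ell$ periods then costs $O(\epsilon\ell)$, however much of the horizon remains.

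### 1.1. Related Work

Single-sample allocation has been developed by Balseiro et al. (2023), Ghuge et al. (2025), Feng et al. (2026) and Faw et al. (2026). Their stochastic guarantees concern independent requests. Li & Zhang (2026) obtain constant regret without traces for a fixed irreducible hidden chain, with a constant that depends on the chain. Jiang (2023) gives approximation algorithms for known Markovian demand. Zhang & Jaillet (2025) treat convex multistage problems with a conditional simulator, which traces do not provide.

Learning in Markov decision processes with exogenous inputs is studied by Sinclair et al. (2023), Wan et al. (2024) and Maran et al. (2026). For an observed chain with $N$ states, the last of these bounds corresponds to a per-period loss of order $T\sqrt{N/K}$ after $K$ traces. Bounds for partially observed models are also polynomial in the horizon (Liu et al., 2022). Horizon-free bounds are known for time-homogeneous models (Li et al., 2021) and for single-item welfare with independent values (Jin et al., 2024). We know of no earlier polylogarithmic bound for hidden, time-varying chains.

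Our forecast theorem should be compared with the simulation lemma (Kearns & Singh, 2002) and with approximate information states (Subramanian et al., 2022). Both charge each one-step total-variation error against the range of the remaining value. Multi-step models were proposed as a remedy for compounding error by Asadi et al. (2019).

Several ingredients are borrowed. Our structural assumption combines the compensation idea of Vera & Banerjee (2021) with bisimulation metrics (Ferns et al., 2004). The correction step resembles the parareal method (Lions et al., 2001), and our projection is the envelope of McShane (1934). Observability is due to Even-Dar et al. (2007), and Golowich et al. (2023) proved that it makes the filter forget exponentially fast. We give a short proof of the version we need, using a determinant in the spirit of Atar & Zeitouni (1997) and Benoist et al. (2019).

## 2. Problem Setting and Summary of Results

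Time runs forward, $t=1,\dots,T$. The system has a finite state set $\mathcal S$ and starts at a given state $S_0$. In period $t$ a request $\xi_t\in[n]$ arrives. The controller picks $u_t$ from a finite nonempty set $\mathcal U(S_{t-1},\xi_t)$, earns $r_t=r(S_{t-1},\xi_t,u_t)$, and moves to $S_t=f(S_{t-1},\xi_t,u_t)$. At the end it receives $\Phi(S_T)$. All these functions are known.

The requests are exogenous and their joint law is unknown. Side information can be included in the request type. Write $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$. A policy chooses $u_t$ as a function of $(\xi_1,\dots,\xi_t,S_{t-1})$, so it can be started from any state at any time. Let $V^\pi$ be its expected total reward, and define
$$\mathrm{Gap}(\pi)=\max_{\pi'}V^{\pi'}-V^\pi .$$
A learning algorithm receives $K$ independent traces of the request process and returns a policy, which is evaluated on a fresh trace.

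**Example 2.1** (Multi-Secretary). The controller may accept $h$ candidates. First come $h$ candidates of value 1. Then, according to a fair coin, come either $h$ candidates of value 2 or $h$ of value 0. Every online policy earns at most $h$ in expectation, while the hindsight optimum earns $3h/2$. Under persistent uncertainty, hindsight regret can thus be linear even when the law is known. This is why we use the online benchmark.

### 2.1. Overview of the Results

Formal statements are in Sections 4 and 5. Throughout, $G$ bounds the effect of a single period. Its value for each application is given in Section 2.2.

**Theorem 2.2** (informal). *Consider any problem of Section 2.2. Let the arrivals be modulated by a hidden, time-varying chain with $N$ states that is $(k,\gamma)$-observable (Section 2.3), with $N,k,\gamma$ known. Then*
$$K=\widetilde O\!\left(\frac{kN(N+n)\log^2T}{\gamma^2\epsilon^2}\right)$$
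*traces suffice for an expected gap of at most $\epsilon GT$.*

Here $\widetilde O$ hides powers of the logarithm of its argument. The bound does not involve $|\mathcal S|$. Section 5 shows that neither the exponent of $\gamma$ nor that of $\epsilon$ can be lowered.

Theorem 2.2 follows from a result that assumes nothing about the arrival process. A *summary* is a statistic of the past, such as the last few requests.

**Theorem 2.3** (informal). *Consider any problem of Section 2.2. Suppose that, for each dyadic time interval, we can forecast the summary at its end from the summary at its start. Suppose each forecast is within expected total variation $\epsilon$ of the true conditional law given the entire past. Then the algorithm of Section 3 has gap $O(\epsilon GT\log T)$.*

Ordinary dynamic programming has no such guarantee. In Example 4.5 its gap is $\Omega(T)$ although $\epsilon=O(T^{-1/2})$.

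### 2.2. Application to Specific Problems

In the first two families, rewards lie in $[0,r_{\max}]$, rejection is always allowed and earns nothing, and $\Phi=0$. A control takes at most $A_{\max}\ge1$ units of resource in total.

1. **Packing, matching and generalized assignment.** The state is a stock vector in $\mathbb N^d$. Control $u$ on type $j$ earns $r_{uj}$ and consumes $A_{uj}\in\mathbb N^d$. Here $G=r_{\max}A_{\max}$.
2. **Reusable packing and matching.** Allocated units return after a deterministic duration in $[l_{\min},l_{\max}]$, which may depend on the type and the control. Here $G=r_{\max}A_{\max}\lceil l_{\max}/l_{\min}\rceil$. Only the ratio of the durations matters, and capacities are arbitrary.
3. **Nonlinear objectives.** The state counts the uses of each pair $(u,j)$, and the available controls depend only on the request. The only reward is $\Phi$, which is $G$-Lipschitz in the $\ell_1$ norm and need not be concave. Examples include max-min fairness and load balancing.

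### 2.3. Generative Models for Arrivals

A *hidden modulated process* has an unobserved Markov chain $X_1,\dots,X_T$ on $[N]$, with an arbitrary initial law and an arbitrary transition matrix in each period. Given the chain, the requests are independent, and $\xi_t$ has law $p^t(\cdot\mid X_t)$. The chain is also hidden in the historical traces.

Let $O_t(x,\cdot)$ be the law of $(\xi_t,\dots,\xi_{t+k-1})$ when the chain is started from $X_t=x$. For $\gamma\in(0,1]$, the process is **$(k,\gamma)$-observable** if, for all $t\le T-k+1$,
$$\Big\|\sum_x z_xO_t(x,\cdot)\Big\|_1\ge\gamma\|z\|_1\qquad\text{whenever }z\in\mathbb R^N,\ \sum_xz_x=0. \tag{1}$$
With two regimes and $k=1$, this says that their request distributions are at total variation distance at least $\gamma$ in every period. The regime is allowed never to change.

## 3. The Multi-Scale DP Algorithm

**Summaries.** A summary is a sequence of statistics $M_t=\phi_t(\xi_1,\dots,\xi_t)$, each with at most $m$ values. We take $M_0$ constant, and require that the current request can be read from the summary: $\xi_t=\xi(M_t)$. The *window summary* of length $w$ consists of the last $\min\{w,t\}$ requests. A summary need not be a Markov chain.

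**Intervals.** Start from $(0,T]$. Recursively split every integer interval $I=(a,c]$ of length $|I|\ge2$ into $I_1=(a,b]$ and $I_2=(b,c]$, where $|I_1|=\lceil|I|/2\rceil$. Let $\mathcal D$ be the resulting family of $2T-1$ intervals. With $\lambda=1+\lceil\log_2T\rceil$,
$$|I_2|\le|I_1|\le2|I_2|,\qquad \sum_{I\in\mathcal D}|I|\le\lambda T .$$

**Forecasts.** For each $I=(a,c]\in\mathcal D$, the algorithm is given a stochastic matrix $Q_I$. The row $Q_I(v,\cdot)$ is its forecast of $M_c$ when $M_a=v$. Its error is the random variable
$$\varepsilon_I=d_{TV}\big(Q_I(M_a,\cdot),\ \mathrm{Law}(M_c\mid\mathcal F_a)\big).$$

The algorithm also uses two objects attached to the problem, whose properties are listed in Section 4. The *drift* $g:\mathcal S\to\mathcal S$ describes how the state evolves when nothing is allocated. The *compensation* $\rho(s,s')$ bounds how much better state $s$ can be than state $s'$. For a table $W(v,s)$, define
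$$\mathsf Q_IW(v,s)=\sum_{v'}Q_I(v,v')\,W(v',g^{|I|}s),\qquad \Pi W(v,s)=\min_{s'}\{W(v,s')+\rho(s,s')\}.$$

> **MSDP (Multi-Scale Dynamic Program)**
>
> **Planning.** Set $W_T(v,s)=\Phi(s)$ and call SOLVE$((0,T])$, where SOLVE$(I)$ for $I=(a,c]$ does the following.
>
> 1. If $|I|=1$, set
> $$V_I(v,s)=\sum_{v'}Q_I(v,v')\max_{u}\big\{r(s,\xi(v'),u)+W_c(v',f(s,\xi(v'),u))\big\}.$$
> 2. Otherwise call SOLVE$(I_2)$, set $W_b=V_{I_2}$, and call SOLVE$(I_1)$. Then set
> $$Y_I=V_{I_1}+\mathsf Q_IW_c-\mathsf Q_{I_1}\mathsf Q_{I_2}W_c,\qquad V_I=\Pi Y_I .$$
>
> **Execution.** In period $t$, choose any $u$ that maximizes $r(S_{t-1},\xi_t,u)+W_t(M_t,f(S_{t-1},\xi_t,u))$.

Each $b\in\{1,\dots,T-1\}$ is the split point of exactly one interval, so each $W_b$ is defined once. The running time is linear in $T$ and polynomial in $m$, $|\mathcal S|$ and the number of controls. As with any exact dynamic program, $|\mathcal S|$ may be exponential in the number of resources.

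## 4. Analysis

Let $\rho:\mathcal S^2\to[0,\infty)$ satisfy $\rho(s,s)=0$ and the triangle inequality. It need not be symmetric. Call $\psi:\mathcal S\to\mathbb R$ *regular* if $\psi(s)-\psi(s')\le\rho(s,s')$ for all $s,s'$. Call a table regular if it is regular in $s$ for every $v$.

The first requirement says that a controller at $s'$ can imitate one at $s$ in return for the compensation.

**R1** *Imitation.* $\Phi$ is regular. For all $s,s',\xi$ and $u\in\mathcal U(s,\xi)$, there is $u'\in\mathcal U(s',\xi)$ with
$$r(s,\xi,u)-r(s',\xi,u')+\rho\big(f(s,\xi,u),f(s',\xi,u')\big)\le\rho(s,s').$$

The second limits the effect of one period.

**R2** *Bounded speed.* We have $\rho(gs,gs')\le\rho(s,s')$ for all $s,s'$. For all feasible $(s,\xi,u)$, each of $|r(s,\xi,u)|$, $\rho(f(s,\xi,u),gs)$ and $\rho(gs,f(s,\xi,u))$ is at most $G$.

**Example 4.1.** We verify R1 and R2 for the problems of Section 2.2. In each case the imitator copies $u$ when it can and rejects otherwise. Copying earns the same reward and does not increase $\rho$. It remains to check rejection, and R2 is then immediate with the stated $G$.

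For packing, take $gs=s$ and $\rho(s,s')=r_{\max}\sum_i(s_i-s'_i)^+$. If $u$ is feasible at $s$ but not at $s'$, then $s'_i<(A_{uj})_i\le s_i$ for some $i$. The $i$-th term of the sum drops by at least one, and no term grows. This pays for the lost reward.

For reusable resources, label the units. Let $s_e\in\{0,\dots,l_{\max}-1\}$ be the number of coming periods in which unit $e$ is unavailable. The drift is $(gs)_e=(s_e-1)^+$, and allocating a free unit for $l$ periods sets $s_e=l-1$. Take
$$\rho(s,s')=r_{\max}\sum_e\big\lceil (s'_e-s_e)^+/l_{\min}\big\rceil .$$
If the imitator must reject, some allocated unit has $s_e=0<s'_e$. Its term falls from $\lceil s'_e/l_{\min}\rceil$ to $\lceil(s'_e-l)^+/l_{\min}\rceil$, a drop of at least one. Again no term grows.

For nonlinear objectives, cap the counts at $T$ and take $gs=s$ and $\rho(s,s')=G\|s-s'\|_1$. Copying is always possible.

**Theorem 4.2.** *Assume R1 and R2. For every request process, summary, family of forecasts and tie-breaking rule, the MSDP policy $\hat\pi$ satisfies*
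$$\mathrm{Gap}(\hat\pi)\le16\,G\sum_{I\in\mathcal D}|I|\;\mathbb E[\varepsilon_I].$$

To apply this to traces, define the *memory defect* of a summary as
$$\delta=\max_{(a,c]\in\mathcal D}\ \mathbb E\,d_{TV}\big(\mathrm{Law}(M_c\mid\mathcal F_a),\ \mathrm{Law}(M_c\mid M_a)\big).$$
It measures how much the full past adds to the summary when predicting a single later summary.

**Corollary 4.3.** *Assume R1 and R2, and let the request process be arbitrary. Let $Q_I(v,\cdot)$ be the empirical law of $M_c$ among the traces with $M_a=v$, chosen arbitrarily if there are none. Then*
$$\mathbb E\,\mathrm{Gap}(\hat\pi)\le16\,G\lambda T\big(\delta+m/\sqrt K\big).$$

For observable processes, short windows have a small defect.

**Proposition 4.4.** *For a $(k,\gamma)$-observable process with $N$ hidden states, the window summary of length $jk$, $j\ge1$, has $\delta\le2\sqrt N\,(1-\gamma^2)^{j/2}$.*

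For fixed $n,k,\gamma$, these two statements already give gap $\epsilon GT$ with $m$ and $K$ polynomial in $N\lambda/\epsilon$, using only frequency counts. The next example shows that the correction step is essential.

**Example 4.5.** Consider the multi-secretary problem with $T=2h$, stock $h$ and $\eta=h^{-1/2}$. A fair coin picks $\sigma\in\{\pm1\}$. Each request carries a sign $y_t$, equal to $\sigma$ except for independent flips of probability $\eta$. In the first half all values are 1. In the second half the value is 2 if $y_t=1$, and 0 otherwise.

Take $M_t=\xi_t$ and the exact forecasts $\mathrm{Law}(M_c\mid M_a)$. For $a\ge1$, the law of $y_c$ given $\mathcal F_a$, or given $M_a$, is determined by the corresponding conditional probability that $\sigma\ne y_a$. Both probabilities have mean $\eta$, so $\mathbb E\varepsilon_I\le2\eta$. By Theorem 4.2, MSDP has gap $O(\sqrt T\log T)$.

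The ordinary dynamic program, given the exact one-step laws, treats the signs as a Markov chain with flip probability $q=2\eta(1-\eta)$. In that model the sum of the second-half signs has second moment at most $h/q$, given any first-half sign. So the program predicts, with probability $1-o(1)$, at least $h/4$ candidates of value 2.

When at most $h/4$ units remain in the first half, it therefore values the marginal unit at $2-o(1)$ or more, since that unit can be saved for the first high candidate who would otherwise be rejected. It accepts at most $3h/4+1$ low candidates. Its expected reward is at most $3h/4+o(h)$ when $\sigma=-1$, and at most $2h$ when $\sigma=1$. The policy that trusts $y_1$ earns $3h/2-o(h)$. The gap is thus at least $h/8-o(h)$, even with unlimited data.

Estimating the forecasts within the hidden Markov family makes the number of traces polynomial in all the parameters of the chain.

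**Theorem 4.6.** *Assume R1 and R2. Consider a hidden modulated process with $N$ states and $n$ request types. If it is $(k,\gamma)$-observable, let*
$$w=\min\big\{T,\ k\lceil\gamma^{-2}\ln(2NK)\rceil\big\}.$$
*Without an observability assumption, let $w=T$. From $K$ traces and the numbers $N,w$, one can compute forecasts for the window summary of length $w$ such that*
$$\mathbb E\,\mathrm{Gap}(\hat\pi)\le C\,G\lambda T\sqrt{\frac{wN(N+n)\ln\big((N+n)wK\big)}{K}},$$
*where $C$ is a universal constant.*

Theorem 2.2 follows by solving for $K$. This is a bound on the number of traces only: the estimator in its proof is not computationally efficient.

## 5. Lower Bounds

The following bounds hold already for the multi-secretary problem with values in $\{0,1,2\}$, where $G=2$. They apply to every learning algorithm, including randomized ones.

**Theorem 5.1.** *Fix $h,K\ge1$ and a learning algorithm that uses $K$ traces. Let the stock be $h$.*

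*(a) Let $T=3h$ and $\gamma=1/\big(30\sqrt{\max\{h,K\}}\big)$. There is a $(1,\gamma)$-observable process with $N=2$ and $n=6$ on which the expected gap is at least $\frac h{480}\min\{1,\sqrt{h/K}\}$.*

*(b) Let $T=2h$ and $N=n\ge3$. There is a $(1,1)$-observable process on which the expected gap is at least $\frac h{10}\min\{1,\sqrt{(N-2)/K}\}$.*

Part (a) matches the case $w=T$ of Theorem 4.6 up to logarithmic factors. With $K=h$, it also shows that order $\gamma^{-2}$ traces can leave a constant loss per period. Part (b) shows that the rate $T/\sqrt K$ is optimal, so a constant gap requires $\Omega(T^2)$ traces. We do not determine the optimal dependence on $N$ and $n$, or whether the factor $\log T$ is needed.

Some restriction such as R2 is also necessary.

**Example 5.2.** Let $\xi_1=0$. For $t\ge2$, independently, let $\xi_t$ equal an unknown sign $\theta_t$ with probability $1/T$, and $0$ otherwise. In each period the controller earns 1 and guesses the next sign. Once a nonzero request contradicts its guess, it earns nothing more. An informed controller earns $T$.

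Draw the signs uniformly and take $K\le T/2$. Each $\theta_t$ is absent from the traces with probability at least $1/2$, independently over $t$. A learner therefore survives period $t$ with probability at most $(1-1/(4T))^{t-1}$. Its gap is $\Omega(T)$, although the requests are independent.

## 6. Proofs of Main Results

**PROOF OF THEOREM 4.2.** The tables computed by MSDP may be far from the true values. We show that they accurately measure what a policy gains over the drift within each interval.

*Step 1: Preliminaries.* By the triangle inequality, $\Pi Y$ is regular. Also $\Pi Y\le Y$, and every regular table below $Y$ lies below $\Pi Y$. By R1, the backup in line 1 preserves regularity. Hence all the tables $W_t$ and $V_I$ are regular. So is $\mathsf Q_IW_c$, because $g$ is non-expansive.

Suppose a trajectory goes from $s$ to $S$ in $\ell$ periods. By R2 and induction, both $\rho(S,g^\ell s)$ and $\rho(g^\ell s,S)$ are at most $G\ell$. Thus
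$$|\psi(S)-\psi(g^\ell s)|\le G\ell\qquad\text{for every regular }\psi. \tag{2}$$
We will use repeatedly that if $|\chi|\le H$, then the means of $\chi$ under two laws at total variation distance $\varepsilon$ differ by at most $2H\varepsilon$.

For $I=(a,c]$ and a policy $\pi$ started from $S_a=s$, define the true and estimated gains
$$\Gamma_I^\pi(s)=\mathbb E\Big[\sum_{t\in I}r_t+W_c(M_c,S_c)-W_c(M_c,g^{|I|}s)\,\Big|\,\mathcal F_a\Big],\qquad \hat\Gamma_I=V_I-\mathsf Q_IW_c .$$
For $|I|\ge2$, the definitions of $Y_I$ and $W_b$ give
$$Y_I-\mathsf Q_IW_c=\hat\Gamma_{I_1}+\mathsf Q_{I_1}\hat\Gamma_{I_2}. \tag{3}$$
We claim that
$$|\hat\Gamma_I(v,s)|\le2G|I|\qquad\text{for all }v,s. \tag{4}$$
For $|I|=1$ this follows from R2 and (2). For longer intervals, (3) and induction give $|Y_I-\mathsf Q_IW_c|\le2G|I|$. The table $\mathsf Q_IW_c-2G|I|$ is regular and lies below $Y_I$. Hence $\mathsf Q_IW_c-2G|I|\le V_I\le Y_I$, which proves (4).

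Define the $\mathcal F_a$-measurable quantities
$$D_I^\pi(s)=\Gamma_I^\pi(s)-\hat\Gamma_I(M_a,s),\qquad e_I=4G|I|\varepsilon_I,$$
$$\beta_I^+=\max_{\pi,s}D_I^\pi(s),\qquad \beta_I^-=\max_s\big(-D_I^{\hat\pi}(s)\big).$$
At the root, $V^\pi-V^{\hat\pi}=D^\pi_{(0,T]}(S_0)-D^{\hat\pi}_{(0,T]}(S_0)$. Therefore
$$\mathrm{Gap}(\hat\pi)\le\beta^+_{(0,T]}+\beta^-_{(0,T]}. \tag{5}$$

*Step 2: Intervals of length one.* Fix $s$ and let
$$\chi(v')=\max_u\{r(s,\xi(v'),u)+W_c(v',f(s,\xi(v'),u))\}-W_c(v',gs).$$
Then $|\chi|\le2G$. Since $\hat\pi$ is greedy, $\Gamma_I^\pi(s)\le\Gamma_I^{\hat\pi}(s)=\mathbb E[\chi(M_c)\mid\mathcal F_a]$ for every $\pi$. Also $\hat\Gamma_I(M_a,s)$ is the mean of $\chi$ under the forecast. Hence
$$\beta_I^+\le e_I,\qquad\beta_I^-\le e_I. \tag{6}$$

*Step 3: Joining two halves.* Let $|I|\ge2$. Fix $\pi$ and $s$, and write
$$\bar s=g^{|I_1|}s,\qquad \overline W(x)=\mathbb E[W_c(M_c,g^{|I_2|}x)\mid\mathcal F_b],\qquad \widehat W(x)=\mathsf Q_{I_2}W_c(M_b,x).$$
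Conditioning on $\mathcal F_b$ gives
$$\Gamma_I^\pi(s)=\mathbb E\Big[\sum_{t\in I_1}r_t+\Gamma^\pi_{I_2}(S_b)+\overline W(S_b)-\overline W(\bar s)\,\Big|\,\mathcal F_a\Big].$$
Since $W_b(M_b,x)=\widehat W(x)+\hat\Gamma_{I_2}(M_b,x)$, subtracting $\Gamma_{I_1}^\pi(s)$ yields
$$\Gamma_I^\pi(s)-\Gamma_{I_1}^\pi(s)=\mathbb E\big[D^\pi_{I_2}(S_b)+\hat\Gamma_{I_2}(M_b,\bar s)+\Delta\,\big|\,\mathcal F_a\big], \tag{7}$$
where $\Delta=[\overline W(S_b)-\overline W(\bar s)]-[\widehat W(S_b)-\widehat W(\bar s)]$.

Given $\mathcal F_b$, the term $\Delta$ is the difference between the true and forecast means of
$$v'\mapsto W_c(v',g^{|I_2|}S_b)-W_c(v',g^{|I_2|}\bar s).$$
By (2), this function is at most $G|I_1|$ in absolute value. So $|\Delta|\le2G|I_1|\varepsilon_{I_2}\le e_{I_2}$. Next, by (4),
$$\big|\mathbb E[\hat\Gamma_{I_2}(M_b,\bar s)\mid\mathcal F_a]-\mathsf Q_{I_1}\hat\Gamma_{I_2}(M_a,s)\big|\le4G|I_2|\varepsilon_{I_1}\le e_{I_1}.$$
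Put $Z^\pi(s)=\Gamma_I^\pi(s)+\mathsf Q_IW_c(M_a,s)$ and $\zeta=e_{I_1}+\mathbb E[e_{I_2}\mid\mathcal F_a]$. Combining these two bounds with (3) and (7),
$$\Big|Z^\pi(s)-Y_I(M_a,s)-D^\pi_{I_1}(s)-\mathbb E[D^\pi_{I_2}(S_b)\mid\mathcal F_a]\Big|\le\zeta. \tag{8}$$
Note that $D_I^\pi(s)=Z^\pi(s)-V_I(M_a,s)$. Taking $\pi=\hat\pi$ in (8) and using $V_I\le Y_I$, we obtain
$$\beta_I^-\le\beta_{I_1}^-+\mathbb E[\beta_{I_2}^-\mid\mathcal F_a]+\zeta. \tag{9}$$
For all $\pi$ and $s$, inequality (8) also gives
$$Z^\pi(s)\le Y_I(M_a,s)+\beta^0,\qquad\text{where }\beta^0=\beta_{I_1}^++\mathbb E[\beta_{I_2}^+\mid\mathcal F_a]+\zeta. \tag{10}$$

*Step 4: The projection.* We show that (10) nearly survives when $Y_I$ is lowered to $\Pi Y_I$. Condition on $\mathcal F_a$. By maximal coupling, on an enlarged probability space there is $\widetilde M$ with law $Q_I(M_a,\cdot)$ that differs from $M_c$ with probability $\varepsilon_I$. No policy observes $\widetilde M$. Set
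$$\widetilde Z^\pi(s)=\mathbb E\Big[\sum_{t\in I}r_t+W_c(\widetilde M,S_c)\,\Big|\,\mathcal F_a\Big].$$
Then $\widetilde Z^\pi(s)-\mathsf Q_IW_c(M_a,s)$ is the expression defining $\Gamma_I^\pi(s)$, with $\widetilde M$ in place of $M_c$. By (2),
$$|\widetilde Z^\pi(s)-Z^\pi(s)|\le2G|I|\varepsilon_I=e_I/2 .$$

Fix $\pi$, $s$ and $s'$. Let $\pi'$ start at $s'$, simulate $\pi$ from $s$, and answer each of its controls as in R1. Denote the rewards and states of $\pi'$ by $r'_t$ and $S'_t$. Summing R1 along any request sequence gives
$$\sum_{t\in I}(r_t-r'_t)+\rho(S_c,S'_c)\le\rho(s,s').$$
Since $W_c(\widetilde M,\cdot)$ is regular, $\widetilde Z^\pi(s)\le\widetilde Z^{\pi'}(s')+\rho(s,s')$. Applying (10) to $(\pi',s')$,
$$Z^\pi(s)\le Z^{\pi'}(s')+\rho(s,s')+e_I\le Y_I(M_a,s')+\rho(s,s')+\beta^0+e_I .$$
Minimizing over $s'$ gives $Z^\pi(s)\le V_I(M_a,s)+\beta^0+e_I$. That is,
$$\beta_I^+\le\beta_{I_1}^++\mathbb E[\beta_{I_2}^+\mid\mathcal F_a]+\zeta+e_I. \tag{11}$$

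*Step 5: Summation.* Let $B_I=\mathbb E[\beta_I^++\beta_I^-]$. By (6), $B_I\le2\,\mathbb Ee_I$ when $|I|=1$. Otherwise, by (9) and (11),
$$B_I\le B_{I_1}+B_{I_2}+2\,\mathbb Ee_{I_1}+2\,\mathbb Ee_{I_2}+\mathbb Ee_I .$$
When this recursion is unrolled, each $\mathbb Ee_I$ has coefficient at most 4. By (5), the gap is at most $4\sum_I\mathbb Ee_I=16G\sum_I|I|\,\mathbb E\varepsilon_I$. □

**PROOF OF COROLLARY 4.3.** Let $J$ be the law of $(M_a,M_c)$. Let $\hat J$ be any estimate of it, and let $Q_I$ be a conditional kernel of $\hat J$. Write $J_1,\hat J_1$ for the first marginals. Since $\hat J=\hat J_1\otimes Q_I$,
$$\mathbb E\,d_{TV}\big(Q_I(M_a,\cdot),\mathrm{Law}(M_c\mid M_a)\big)=d_{TV}(J_1\otimes Q_I,J)\le d_{TV}(J_1,\hat J_1)+d_{TV}(\hat J,J).$$
For fixed traces, it follows that
$$\mathbb E\varepsilon_I\le\delta+2\,d_{TV}(\hat J,J). \tag{12}$$
The empirical law of $K$ samples on at most $m^2$ points has expected total variation error at most $\frac12\sum_{v,v'}\sqrt{J(v,v')/K}\le m/(2\sqrt K)$. Apply Theorem 4.2 conditionally on the traces, and average. □

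**PROOF OF PROPOSITION 4.4.** For $\alpha,\alpha'\in\mathbb R^N_{\ge0}$ with total masses $|\alpha|,|\alpha'|$, define
$$\Psi(\alpha,\alpha')=\sqrt{|\alpha||\alpha'|-\Big(\sum_x\sqrt{\alpha_x\alpha'_x}\Big)^2}.$$
Applying a stochastic matrix to both vectors preserves their masses. By Cauchy–Schwarz, it does not decrease $\sum_x\sqrt{\alpha_x\alpha'_x}$. So it does not increase $\Psi$. For nonzero vectors, the standard inequality $d_{TV}(\mu,\mu')^2\le1-(\sum_x\sqrt{\mu_x\mu'_x})^2$ gives
$$\Psi(\alpha,\alpha')\ge\sqrt{|\alpha||\alpha'|}\;d_{TV}\big(\alpha/|\alpha|,\ \alpha'/|\alpha'|\big). \tag{13}$$

Let $O$ satisfy (1). For an outcome $o$, put $\alpha^o_x=O(x,o)\alpha_x$, and define $\alpha'^o$ likewise. We claim that
$$\sum_o\Psi(\alpha^o,\alpha'^o)\le\sqrt{1-\gamma^2}\;\Psi(\alpha,\alpha'). \tag{14}$$
Let $q_x=(\sqrt{\alpha_x},\sqrt{\alpha'_x})^\top$, $\Sigma=\sum_xq_xq_x^\top$ and $\Sigma_o=\sum_xO(x,o)q_xq_x^\top$. Then $\Psi(\alpha,\alpha')^2=\det\Sigma$ and $\Psi(\alpha^o,\alpha'^o)^2=\det\Sigma_o$. If $\Sigma$ is singular, so is every $\Sigma_o$, and (14) holds.

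Otherwise, regard $\Sigma^{-1/2}q_x\in\mathbb R^2$ as a complex number, and let $z_x$ be half its square. Then
$$\Sigma^{-1/2}q_xq_x^\top\Sigma^{-1/2}=\begin{pmatrix}|z_x|+\operatorname{Re}z_x&\operatorname{Im}z_x\\ \operatorname{Im}z_x&|z_x|-\operatorname{Re}z_x\end{pmatrix}.$$
These matrices sum to the identity, so $\sum_x|z_x|=1$ and $\sum_xz_x=0$. With $P_o=\sum_xO(x,o)|z_x|$ and $C_o=|\sum_xO(x,o)z_x|$, we have
$$\det\Sigma_o/\det\Sigma=P_o^2-C_o^2,\qquad\sum_oP_o=1 .$$
Apply (1) to the real vector $\operatorname{Re}(e^{i\theta}z)$ and average over $\theta\in[0,2\pi]$. This gives $\sum_oC_o\ge\gamma$. By Cauchy–Schwarz,
$$\sum_o\sqrt{(P_o-C_o)(P_o+C_o)}\le\sqrt{1-\Big(\sum_oC_o\Big)^2}\le\sqrt{1-\gamma^2},$$
which proves (14).

Now let $w=jk$ and fix $(a,c]\in\mathcal D$. If $a\le w$, then $M_a$ is the entire past and there is nothing to prove. Otherwise condition on $\mathcal F_{a-w}$. Let $\nu$ be the conditional law of $X_{a-w+1}$, and let $\nu'$ be uniform on $[N]$. Let $\alpha^v_x$ be the probability that $M_a=v$ and $X_{a+1}=x$ when the chain is started from $\nu$. Define $\alpha'^v$ from $\nu'$ in the same way.

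These vectors are obtained from $\nu,\nu'$ in $j$ rounds. Each round multiplies by the likelihood of a block of $k$ requests. It then applies a stochastic matrix: the law of the hidden state after the block, given the state at its start and the block itself. By (14) and $\Psi(\nu,\nu')\le1$,
$$\sum_v\Psi(\alpha^v,\alpha'^v)\le(1-\gamma^2)^{j/2}.$$
Let $\mu$ and $\mu'$ be the normalizations of $\alpha^{M_a}$ and $\alpha'^{M_a}$. Since $\nu'\ge\nu/N$, we have $|\alpha'^v|\ge|\alpha^v|/N$. So (13) gives
$$\mathbb E\,d_{TV}(\mu,\mu')\le\sqrt N(1-\gamma^2)^{j/2}.$$

Here $\mu=\mathrm{Law}(X_{a+1}\mid\mathcal F_a)$, while $\mu'$ is a function of $M_a$ alone. The window $M_c$ is determined by $M_a$ and $\xi_{a+1},\dots,\xi_c$. Hence $\mathrm{Law}(M_c\mid\mathcal F_a)=\mu\Lambda$ for a stochastic matrix $\Lambda$ that depends only on $M_a$. The expected distance from $\mu'\Lambda$ to this law is at most $\mathbb E\,d_{TV}(\mu,\mu')$. By convexity, so is its expected distance to $\mathrm{Law}(M_c\mid M_a)$. The triangle inequality completes the proof. □

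**PROOF OF THEOREM 4.6.** If $w=T$, then $\delta=0$. Otherwise Proposition 4.4 gives $\delta\le\sqrt{2/K}$.

Fix $(a,c]\in\mathcal D$. The pair $(M_a,M_c)$ records the requests of at most $2w$ periods. Restricted to those periods, the process is again hidden Markov with $N$ states, because the transitions across skipped periods multiply into one stochastic matrix. The law $J$ of the pair is therefore specified by at most $2wN(N+n)$ probabilities, whatever the lag $c-a$.

Let $q=(N+n)wK$. Let $\mathcal C$ be the set of laws of this form whose parameters are multiples of $1/q$. Then
$$\ln|\mathcal C|\le2wN(N+n)\ln(q+1).$$
Each initial, transition or arrival distribution can be rounded to this grid while moving each entry by at most $1/q$. This moves it by at most $1/(2wK)$ in total variation. Generating the pair takes at most $4w$ draws, so some member of $\mathcal C$ is within $2/K$ of $J$.

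We use the minimum distance estimate (Devroye & Lugosi, 2001, Chapter 6). Let $\mathcal A$ consist of the sets $\{J'>J''\}$ for $J',J''\in\mathcal C$, and let $J_K$ be the empirical law. If $\hat J\in\mathcal C$ minimizes $\max_{E\in\mathcal A}|\hat J(E)-J_K(E)|$, then
$$d_{TV}(\hat J,J)\le3\min_{J'\in\mathcal C}d_{TV}(J',J)+2\max_{E\in\mathcal A}|J_K(E)-J(E)|.$$
Hoeffding's maximal inequality now gives
$$\mathbb E\,d_{TV}(\hat J,J)\le\frac6K+2\sqrt{\frac{\ln(2|\mathcal C|^2)}{2K}}.$$
Take $Q_I$ to be a conditional kernel of $\hat J$, and combine (12) with Theorem 4.2. The bound of that theorem is linear in the errors, so the same traces can be used for every interval. □

**PROOF OF THEOREM 5.1.** We use the following fact. For $|z|\le1/2$, the Kullback–Leibler divergence between signs of means $z$ and $-z$ is $2z\operatorname{artanh}z\le\frac83z^2$.

*(a)* The hidden state is a fair sign $\sigma$ that never changes. A request consists of a value and a sign $y_t$. The value is 0 in the first $h$ periods and 1 in the next $h$. In the last $h$ it is 2 if $\sigma=1$, and 0 otherwise. Given $\sigma$, the signs are independent with means $\sigma\theta_t\gamma$, where $\theta\in\{\pm1\}^T$ is the unknown parameter. This process is $(1,\gamma)$-observable.

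Let $x$ be the number of accepted candidates of value 1. The expected reward is at most
$$h+\tfrac12\big(\mathbb E[x\mid\sigma=-1]-\mathbb E[x\mid\sigma=1]\big), \tag{15}$$
with equality if all remaining stock is reserved for candidates of value 2.

Consider first a controller that knows $\theta$. Let $\omega=h^{-1/2}$ and $Z=\sum_{t\le h}\theta_ty_t$. Then
$$\mathbb E[e^{i\omega Z}\mid\sigma=1]=(\cos\omega+i\gamma\sin\omega)^h .$$
The modulus is at least $(1-\omega^2/2)^h\ge1/2$. The argument $h\arctan(\gamma\tan\omega)$ lies in $[\frac\pi4\gamma\sqrt h,\ 2\gamma\sqrt h]\subset[0,\pi/2]$. Hence $\mathbb E[\sin\omega Z\mid\sigma=1]\ge\gamma\sqrt h/4$, and the mean changes sign when $\sigma=-1$.

Take $x=h$ with probability $(1-\sin\omega Z)/2$, and $x=0$ otherwise. By (15), this policy earns at least $h+\gamma h^{3/2}/8$. Some deterministic policy does as well.

For the learner, draw $\theta$ uniformly, and reveal the hidden state $\sigma^i$ of each historical trace $i$. Given the data, the $\theta_t$ are independent with means
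$$\bar\theta_t=\tanh\Big(\operatorname{artanh}(\gamma)\sum_{i\le K}\sigma^iy^i_t\Big).$$
Therefore $\mathbb E\bar\theta_t^2\le(4\gamma/3)^2(K+K^2\gamma^2)\le4K\gamma^2$.

Given the data and $\sigma$, the first $2h$ online signs are independent with means $\sigma\gamma\bar\theta_t$. By the inequalities of Pinsker and Jensen, the expected total variation distance between their laws under $\sigma=1$ and $\sigma=-1$ is at most
$$\sqrt{\tfrac12\cdot2h\cdot\tfrac83\gamma^2\cdot4K\gamma^2}\le\gamma\sqrt h/8,$$
where we used $\gamma\sqrt K\le1/30$. The number $x\in[0,h]$ depends only on these signs, the data and the learner's randomness. By (15), the learner earns at most $h+\gamma h^{3/2}/16$ on average over $\theta$. For some $\theta$ its expected gap is at least $\gamma h^{3/2}/16$, which is the stated bound.

*(b)* Let each request reveal the state. Put $q=N-2$ and $\eta=\frac15\min\{1,\sqrt{q/K}\}$. During the first $h$ periods, the chain stays at a uniformly chosen $i\in[q]$ and the value is 1. It then jumps to an absorbing state of value 2 with probability $\frac12+\theta_i\eta$, and otherwise to an absorbing state of value 0. Here $\theta\in\{\pm1\}^q$ is unknown.

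Accepting $x$ candidates in the first half loses at least $2\eta x$ if $\theta_i=1$, and at least $2\eta(h-x)$ if $\theta_i=-1$. Flipping $\theta_i$ changes the law of the traces by divergence at most $(K/q)\cdot\frac83(2\eta)^2<\frac12$. The total variation distance is thus at most $\frac12$, so the mean of $x$ in state $i$ changes by at most $h/2$. Averaged over the two values of $\theta_i$, the loss in state $i$ is at least $\eta h/2$. Averaging over $i$ and the other coordinates of $\theta$ completes the proof. □
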